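# Average entropy of Gaussian mixtures: sharp bounds from orthogonal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the average differential entropy of a $q$-component Gaussian mixture in $\mathbb R^n$ whose components share the covariance $\sigma^2\mathbf 1$ and whose means are i.i.d. Gaussian with covariance $s^2\mathbf 1$. Let $\mu=s^2/\sigma^2$, and let $\Phi_q(\lambda)$ be the mutual information of $q$ equiprobable orthogonal signals of energy $\lambda$ in unit Gaussian noise. For equal weights, we prove that the entropy in excess of a single component lies strictly between $\Phi_q(n\ln(1+\mu))$ and $\Phi_q(2n\ln(1+\mu/2))$, for all $n\ge1$, $q\ge2$ and $\mu>0$. Neither energy per dimension can be improved uniformly in $n$ and $q$, and the two bounds differ by a factor of at most $\min\{2,1+\mu/4\}$. The lower bound extends to arbitrary weights. It yields a closed-form inequality that halves the usual $\chi^2$ bound and, for equal weights, reproduces the series of Joudeh and Škorić through order $\mu^2$.

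## 1 Introduction

### 1.1 Gaussian Mixtures with Random Means

Let $\mathbf W_1,\dots,\mathbf W_q$ be i.i.d. Gaussian vectors in $\mathbb R^n$ with zero mean and covariance $s^2\mathbf 1$. Choose an index $K$ uniformly, and add Gaussian noise of covariance $\sigma^2\mathbf 1$ to $\mathbf W_K$. Given the means $\hat{\mathbf W}$, the result $\mathbf X$ is a Gaussian mixture. Its average entropy is

$$h(\mathbf X|\hat{\mathbf W})=\tfrac n2\ln 2\pi e\sigma^2+I_q,\qquad I_q=I(K;\mathbf X|\hat{\mathbf W}).$$

The quantity $I_q$ is the information carried by a random Gaussian codebook, and it measures the detectability of spread-spectrum watermarks [1]. It is also the optimal value of the $q$-sample InfoNCE objective of contrastive learning for a jointly Gaussian pair [2,3].

Joudeh and Škorić [1] expanded it in $\mu=s^2/\sigma^2$:

$$I_q=\frac{n(q-1)}{2q}\mu-\frac{n(q-1)(n+q)}{4q^2}\mu^2+\mathcal O(\mu^3).\tag{1}$$

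(This is the expression derived in their last appendix. The display in their Theorem 3.1 has an extra factor $1/q$ in the second term. Theorem 4.2 below confirms (1).)

They observe that the expansion effectively proceeds in $n\mu$. More can be read off from it. In terms of $\lambda=n\ln(1+\mu)$, Equation (1) becomes

$$I_q=\frac{q-1}{2q}\lambda-\frac{q-1}{4q^2}\lambda^2+\mathcal O(\mu^3),$$

and the dimension has disappeared. These are the first two terms for a non-random mixture whose $q$ means are *orthogonal* and have energy $\lambda$. We ask what remains of this coincidence when $\mu$ is not small:

*How much orthogonal energy is one dimension of a random Gaussian mixture worth?*

### 1.2 Related Work

For fixed means there are Taylor approximations [4], bounds from pairwise distances [5], and polynomial approximations [6]. For the average over Gaussian means, (1) is the most precise small-$\mu$ result that we know of. Its error term is not explicit in $n$ and $q$. Expansions at zero signal-to-noise ratio also need not converge [7], so it is useful to have inequalities.

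A lower bound on the average entropy comes from comparing the mixture density $f$ with its Gaussian mean $\bar f$. Goldfeld, Greenewald, Niles-Weed and Polyanskiy [8] use $D\le\ln(1+\chi^2)$ and compute $\mathbb E\chi^2$. In our setting this gives

$$\frac n2\ln(1+\mu)-I_q=\mathbb E\,D(f\|\bar f)\le\ln\Big(1+\frac{(1+\mu)^n-1}{q}\Big).\tag{2}$$

As $\mu\to0$, the right side is too large by a factor of two. When $q$ grows exponentially with $n$, soft-covering bounds based on the information density give the correct exponent of this divergence [9]. We do not claim to improve that exponent.

The closest earlier idea is due to Zheng and Benjamini [10]. They let the dimension tend to infinity at fixed mutual information. Under regularity conditions, the average Bayes error among $q$ random classes then tends to that of orthogonal signals whose energy is twice the mutual information. This is the matching $\lambda=n\ln(1+\mu)$, as a limit statement about error probability.

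At finite $n$, mutual information is concave in the Gram matrix of the means [11]. Jensen's inequality therefore bounds $I_q$ from above by the information of orthogonal signals of energy $n\mu$. We know of no earlier comparison in the opposite direction.

Our proofs use interpolation in the style of Guerra and Toninelli [12], the derivative formulas of [13,14], and the familiar Laplace representation that factorizes sums of independent variables (see, e.g., [15]).

### 1.3 Contributions

We show that, for equal weights, one dimension is always worth **more than $\ln(1+\mu)$ and less than $2\ln(1+\mu/2)$** (Theorem 2.5). The first value is approached as $q\to\infty$ and the second as $n\to\infty$ (Theorem 3.3). They are the energies at which orthogonal signalling matches, respectively, the capacity and the Gaussian-input cutoff rate of the channel [16].

No relation between $n$, $q$ and $\mu$ is assumed, and the covariance of the means need not be spherical. The lower bound holds for arbitrary weights, whereas the upper bound can fail for unequal weights.

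As a consequence, the right side of (2) can be multiplied by $\frac12$, and this constant is optimal (Theorem 4.1). The resulting formula agrees with both terms of (1). We compute its leading error, which gives the $\mu^3$ coefficient of the series (Theorem 4.2).

## 2 Deriving the Bounds

### 2.1 Notation

As in [1], boldface denotes vectors in $\mathbb R^n$, and a hat denotes an array indexed by the components. The weights $p_1,\dots,p_q$ are positive and sum to one, with $q\ge2$. We replace the subscript $p$ by $q$ when they are equal. Sums over $j\ne k$ run over ordered pairs. Logarithms are natural.

### 2.2 Starting Point

We allow the components to share any positive definite covariance, and the means to have any other. An invertible linear map reduces this to

$$X_i=\sqrt{\mu_i}\,w_{Ki}+Z_i,\qquad i=1,\dots,n,$$

where $\mu_i>0$, $\Pr(K=j)=p_j$, and all $w_{ji}$ and $Z_i$ are standard normal. These variables are all independent. We write $I_p=I(K;\mathbf X|\hat{\mathbf W})$. The spherical case is $\mu_1=\dots=\mu_n=\mu$.

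The *orthogonal mixture* of energy $\lambda$ is

$$\hat Y=\sqrt\lambda\,\hat e_K+\hat N\in\mathbb R^q,\qquad \Phi_p(\lambda)=I(K;\hat Y),$$

where $\hat e_j$ is the $j$-th basis vector and $\hat N$ is independent standard normal noise.

We need two known identities [13; 14, Theorem 2]. If $\hat S$ is a bounded random vector independent of $\hat N$, and $\hat\Sigma$ is its conditional covariance given $\sqrt\lambda\hat S+\hat N$, then

$$\frac{\rm d}{{\rm d}\lambda}I(\hat S;\sqrt\lambda\hat S+\hat N)=\frac12\mathbb E\operatorname{tr}\hat\Sigma,\qquad \frac{\rm d}{{\rm d}\lambda}\mathbb E\operatorname{tr}\hat\Sigma=-\mathbb E\operatorname{tr}\hat\Sigma^2.\tag{3}$$

The argument has four steps.

- We observe both mixtures at once, and differentiate the information with respect to $\lambda$ and $\mu_i$.
- We factorize the derivatives over the components with a Laplace transform.
- We write two linear combinations of the derivatives as integrals of non-negative terms.
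- We integrate along paths that trade $\mu_i$ for $\lambda$.

### 2.3 Interpolating between the Two Mixtures

Let $J(\boldsymbol\mu,\lambda)=I(K;\mathbf X,\hat Y|\hat{\mathbf W})$, so that $J(\boldsymbol\mu,0)=I_p$ and $J(\mathbf 0,\lambda)=\Phi_p(\lambda)$.

Let $\mathbb E_0$ be the expectation under which all $w_{ji}$ and $y_j$ are i.i.d. standard normal. For $\mathbf x\in\mathbb R^n$, define

$$z_{ji}=x_i-\sqrt{\mu_i}\,w_{ji},\qquad L_j=p_j\,e^{\sqrt\lambda y_j-\lambda/2}\,(2\pi)^{-n/2}e^{-|\mathbf z_j|^2/2},\qquad L=\sum_jL_j.$$

The posterior of $K$ is $\pi_j=L_j/L$, and the true expectation of a function of the observations and means is $\mathbb E[\,\cdot\,]=\int{\rm d}\mathbf x\,\mathbb E_0[L\,\cdot\,]$. For fixed $\mathbf x$, the $L_j$ are independent under $\mathbb E_0$.

**Lemma 2.1.** *The function $J$ is continuous on $[0,\infty)^{n+1}$ and continuously differentiable in the interior. There, $2\partial_\lambda J=P$ and $2\partial_{\mu_i}J=M_i$, with*

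$$P=\sum_{j\ne k}\int{\rm d}\mathbf x\,\mathbb E_0\frac{L_jL_k}{L},\qquad M_i=\sum_{j\ne k}\int{\rm d}\mathbf x\,\mathbb E_0\frac{z_{ji}z_{ki}L_jL_k}{L}.$$

*Proof.* See Appendix A. ∎

### 2.4 Decoupling the Components

Fix a coordinate $i$, and set

$$\rho=\frac{\mu_i}{1+\mu_i},\qquad \xi=\frac{x_i}{\sqrt{1+\mu_i}}.$$

For fixed $\mathbf x$ and $t>0$, define

$$\psi_j(t)=\mathbb E_0e^{-tL_j},\qquad A_j=-\psi_j',\qquad a_j(t)=\int_0^1A_j(tu^\rho)\,{\rm d}u,\qquad G_{jk}=\prod_{l\ne j,k}\psi_l.$$

A prime denotes $\partial_t$. We abbreviate $\langle F\rangle=\int_{\mathbb R^n}{\rm d}\mathbf x\int_0^\infty{\rm d}t\,F$.

**Lemma 2.2.** *It holds that*

$$A_j=a_j+\rho t a_j',\qquad x_i\,\partial_{x_i}\psi_j=\xi^2\,t a_j,\tag{4}$$

$$P=\sum_{j\ne k}\langle G_{jk}A_jA_k\rangle,\qquad (1+\mu_i)M_i=\sum_{j\ne k}\langle\xi^2G_{jk}a_ja_k\rangle.\tag{5}$$

*Furthermore, $0\le tA_j\le1$, and there are $c_1,c_2>0$, independent of $t$ and $\mathbf x$, such that*

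$$t^r|A_j^{(r)}|+t^r|a_j^{(r)}|\le c_1(1+t)^{-3/4}e^{-c_2|\mathbf x|^2},\qquad r=0,1,2.\tag{6}$$

*Proof.* See Appendix B. ∎

### 2.5 Comparing the Derivatives

Let $V_j=U_j^\rho$, where the $U_j$ are independent and uniform on $(0,1)$. We include them in $\mathbb E_0$.

**Proposition 2.3.** *For arbitrary weights, $(1+\mu_i)M_i-P=\rho R_i$, where*

$$R_i=\sum_{j\ne k}\big\langle\xi^2G_{jk}\,t^2(a_ja_k''-a_j'a_k')\big\rangle\tag{7}$$

$$\phantom{R_i}=\sum_{j\ne k}\int{\rm d}\mathbf x\;\xi^2\,\mathbb E_0\frac{L_jL_k\,(V_jL_j-V_kL_k)^2}{\big(V_jL_j+V_kL_k+\sum_{l\ne j,k}L_l\big)^3}>0.\tag{8}$$

*Proof.* See Appendix C. ∎

For equal weights, the functions $a_j$ and $G_{jk}$ do not depend on their indices. This gives a second positive expression.

**Proposition 2.4.** *For equal weights, with $a=a_j$ and $G=G_{jk}$,*

$$2P-(2+\mu_i)M_i=\rho\,q(q-1)\Big\langle\xi^2\big[G\,(a+2ta')^2+2t^2a\,a'G'\big]\Big\rangle>0.$$

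*Proof.* See Appendix D. ∎

We can now state the main result. Put

$$\lambda_-=\sum_{i=1}^n\ln(1+\mu_i),\qquad \lambda_+=2\sum_{i=1}^n\ln\Big(1+\frac{\mu_i}2\Big).$$

**Theorem 2.5.** *Let $n\ge1$, $q\ge2$ and $\mu_1,\dots,\mu_n>0$. For arbitrary positive weights, $I_p>\Phi_p(\lambda_-)$. For equal weights,*

$$\Phi_q(\lambda_-)<I_q<\Phi_q(\lambda_+).$$

*Proof.* For $b\in\{1,\frac12\}$ and $0\le\tau\le1$, let

$$\lambda(\tau)=\frac1b\sum_i\ln\frac{1+b\mu_i}{1+b\tau\mu_i}.$$

The function $\tau\mapsto J(\tau\boldsymbol\mu,\lambda(\tau))$ starts at $\Phi_p(\lambda(0))$ and ends at $I_p$. By Lemma 2.1, its derivative on $(0,1)$ is

$$\frac12\sum_i\frac{\mu_i}{1+b\tau\mu_i}\big[(1+b\tau\mu_i)M_i-P\big],\tag{9}$$

with $M_i$ and $P$ evaluated at $(\tau\boldsymbol\mu,\lambda(\tau))$.

For $b=1$, we have $\lambda(0)=\lambda_-$, and each bracket is positive by Proposition 2.3. For $b=\frac12$ and equal weights, we have $\lambda(0)=\lambda_+$, and each bracket is negative by Proposition 2.4. ∎

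## 3 Accuracy and Sharpness

We first record the shape of $\Phi_p$. Let $\kappa=\sum_jp_j^2$.

**Lemma 3.1.** *The function $\Phi_p$ is concave and increases strictly from $0$ to $H(p)$. Moreover,*

$$\ell(\lambda):=\frac\lambda2-\frac12\ln\big(1+\kappa(e^\lambda-1)\big)\le\Phi_p(\lambda)\le\frac\lambda2.$$

*Proof.* See Appendix E. ∎

**Corollary 3.2.** *For equal weights, let $r=\min\{2,\,1+\frac14\max_i\mu_i\}$. Then*

$$\Phi_q(\lambda_-)<I_q<r\,\Phi_q(\lambda_-),\qquad \lambda_-<\Phi_q^{-1}(I_q)<r\lambda_-.$$

*Proof.* Clearly $\lambda_+\le2\lambda_-$. Also,

$$2\ln\Big(1+\frac\mu2\Big)-\ln(1+\mu)=\ln\Big(1+\frac{\mu^2}{4(1+\mu)}\Big)\le\frac\mu4\cdot\frac{\mu}{1+\mu}\le\frac\mu4\ln(1+\mu).$$

Hence $\lambda_+\le r\lambda_-$. Concavity gives $\Phi_q(r\lambda_-)\le r\Phi_q(\lambda_-)$, and Theorem 2.5 completes the proof. ∎

The relative error is thus bounded independently of $n$ and $q$, even when $n\mu$ is large.

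In the spherical case, the worth of one dimension is $\mathcal E_p=\frac1n\Phi_p^{-1}(I_p)$. Theorem 2.5 says that $\ln(1+\mu)<\mathcal E_q<2\ln(1+\mu/2)$.

**Theorem 3.3.** *Fix $\mu>0$ in the spherical case.*

1. *For equal weights and fixed $n$, $\mathcal E_q\to\ln(1+\mu)$ as $q\to\infty$.*
2. *For equal weights and fixed $q$, $\mathcal E_q\to2\ln(1+\mu/2)$ as $n\to\infty$.*
3. *For $p=(1-\delta,\delta)$ and fixed $n$, $\liminf_{\delta\to0}\mathcal E_p\ge\mu$. In particular, the upper bound of Theorem 2.5 does not extend to arbitrary weights.*

*Proof.* See Appendix F. ∎

## 4 A Closed-Form Bound and the Series Expansion

Let $f$ be the mixture density given the means. Its average $\bar f$ is the centred Gaussian density with variances $1+\mu_i$. Write $\Delta=\prod_i(1+\mu_i)$.

**Theorem 4.1.** *For arbitrary positive weights and all $\mu_i>0$,*

$$I_p>-\frac12\ln\Big(\kappa+\frac{1-\kappa}{\Delta}\Big).$$

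*Equivalently,*

$$\mathbb E\,D(f\|\bar f)<\frac12\ln\big(1+\kappa(\Delta-1)\big)=\frac12\ln\big(1+\mathbb E\,\chi^2(f\|\bar f)\big).\tag{10}$$

*Proof.* Theorem 2.5 and Lemma 3.1 give $I_p>\ell(\ln\Delta)$, which is the first claim.

The unconditional density of $\mathbf X$ is $\bar f$, so $\mathbb ED(f\|\bar f)=h(\mathbf X)-h(\mathbf X|\hat{\mathbf W})=\frac12\ln\Delta-I_p$. The component densities $g_j$ are i.i.d. with mean $\bar f$, and a Gaussian integral gives $\int\mathbb Eg_j^2/\bar f=\Delta$. Hence $\mathbb E\chi^2=\kappa(\Delta-1)$. ∎

Since (8) is an identity, it also tells us how far these bounds are from the truth.

**Theorem 4.2.** *In the spherical case with equal weights, fix $n$ and $q$. As $\mu\to0$,*

$$I_q-\Phi_q\big(n\ln(1+\mu)\big)=\frac{n(3n+4)(q-1)}{6q^3}\mu^3+\mathcal O(\mu^{7/2}),\tag{11}$$

$$I_q+\frac12\ln\Big(\frac1q+\frac{1-1/q}{(1+\mu)^n}\Big)=\frac{n(n^2+3n+4)(q-1)}{6q^3}\mu^3+\mathcal O(\mu^{7/2}).\tag{12}$$

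*Consequently, (1) holds, and its next term is*

$$\frac{n(q-1)}{12q^3}\big[2q^2+8+3n(q+2)-n^2(q-4)\big]\mu^3.$$

*Proof.* See Appendix G. ∎

By (12), the two sides of (10) differ by $\mathcal O(\mu^3)$, while each is asymptotic to $n\mu/(2q)$. The constant $\frac12$ in (10) is therefore optimal for every $n$ and $q$.

As a check, take $q=2$. The mixture is then binary signalling at signal-to-noise ratio $\eta=\mu|\mathbf w|^2/2$, with $\mathbf w$ standard normal. The binary information begins $\eta/2-\eta^2/4+\eta^3/6$. Averaging gives the cubic coefficient $n(n+2)(n+4)/48$, in agreement with the theorem.

## 5 Discussion

The disappearance of $n$ from (1) is the small-$\mu$ form of an inequality that holds for all parameters. A random Gaussian mixture is always more informative about its index than the orthogonal mixture of the same capacity. With equal weights, it is always less informative than the orthogonal mixture of the same cutoff rate. At $s=\sigma$, for example, one dimension is worth between $0.693$ and $0.811$, whatever $n$ and $q$ are.

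The lower bound cannot come from data processing. Take $q=2$, equal weights and small $\mu$. The probability of guessing $K$ exceeds $\frac12$ by about $\sqrt{\mu/4\pi}\;\mathbb E|\mathbf w|$ for the random mixture. For the orthogonal mixture of energy $\lambda_-$, it exceeds $\frac12$ by about $\sqrt{n\mu/4\pi}$. Since $\mathbb E|\mathbf w|<\sqrt n$, the less informative mixture has the smaller error probability.

For contrastive learning, consider a jointly Gaussian pair with mutual information $C=\lambda_-/2$. Corollary 3.2 shows that $\frac12\Phi_q^{-1}(I_q)$ lies between $C$ and $2C$ for every batch size $q\ge2$, although $I_q$ itself is capped at $\ln q$. This concerns the population value with the optimal critic, and says nothing about the number of samples needed to estimate it. Letting $n\to\infty$ in the spherical case also shows that $\Phi_q(2C)$ is the exact infimum of $I_q$ over Gaussian pairs with information $C$.

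At fixed $\lambda_-$, the leading term of (11) decreases with $n$. This suggests that $I_q$ decreases monotonically to its orthogonal limit when a given capacity is spread over more dimensions. We have not proved this. It would also be interesting to know which other laws of the means admit a comparison of this kind, since (4) relies on Gaussian integration by parts.

## A Proof of Lemma 2.1

We have

$$J=H(p)-\mathbb EH(\hat\pi),\qquad P=\mathbb E\sum_{j\ne k}\pi_j\pi_k,\qquad M_i=\mathbb E\sum_{j\ne k}\pi_j\pi_kz_{ji}z_{ki}.$$

Express the observations through $K$, the $w_{ji}$ and the noises, whose law does not depend on the parameters. Dominated convergence then shows that all three quantities are continuous on the closed orthant.

Apply (3) to $\hat S=\hat e_K$, conditionally on $(\mathbf X,\hat{\mathbf W})$. This gives $2\partial_\lambda J=\mathbb E[1-\sum_j\pi_j^2]=P$.

For the other derivative, freeze the $i$-th coordinates of the means at $v_1,\dots,v_q$, and write $z_j=x_i-v_j$. Averaged over the remaining coordinates, the information is

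$$F(\hat v)=H(p)+\int{\rm d}\mathbf x\,\mathbb E_0\sum_jL_j\ln\pi_j.$$

Write $\partial_j=\partial/\partial v_j$, so that $\partial_jL_j=z_jL_j$. Then

$$\partial_jF=\int{\rm d}\mathbf x\,\mathbb E_0\,z_jL_j\ln\pi_j,\qquad \partial_k\partial_jF=-\int{\rm d}\mathbf x\,\mathbb E_0\frac{z_jz_kL_jL_k}{L}\quad(k\ne j),$$

$$\partial_j^2F=\int{\rm d}\mathbf x\,\mathbb E_0\big[(z_j^2-1)L_j\ln\pi_j+z_j^2L_j(1-\pi_j)\big].$$

Note that $|L_j\ln\pi_j|\le\sqrt{L_jL}$ and $L_jL_k/L\le\sqrt{L_jL_k}$. These bounds give integrable majorants locally uniformly in $\hat v$, which justifies the differentiation. By Cauchy–Schwarz, they also show that the derivatives are bounded.

Now $J$ is the average of $F$ over i.i.d. centred Gaussians $v_j$ of variance $\mu_i$. The heat equation gives $2\partial_{\mu_i}J=\mathbb E\sum_j\partial_j^2F$. A common shift of the $v_j$ leaves $F$ unchanged, so $(\sum_j\partial_j)^2F=0$. Therefore

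$$2\partial_{\mu_i}J=-\mathbb E\sum_{j\ne k}\partial_j\partial_kF=M_i.\qquad∎$$

## B Proof of Lemma 2.2

We have $A_j=\mathbb E_0[L_je^{-tL_j}]$, so $0\le tA_j\le1$. The functions $v^re^{-v}$ and $v^{r+3/4}e^{-v}$ are bounded for $v\ge0$. Hence

$$t^r|A_j^{(r)}|=\mathbb E_0\big[L_j(tL_j)^re^{-tL_j}\big]\le c\min\big\{\mathbb E_0L_j,\ t^{-3/4}\,\mathbb E_0L_j^{1/4}\big\}.$$

Both moments are Gaussian functions of $\mathbf x$. This proves (6) for $A_j$. It follows for $a_j$ because $\int_0^1u^{-3\rho/4}{\rm d}u\le4$.

Integration by parts in $u$ gives the first identity in (4):

$$\rho ta_j'=\int_0^1u\,\partial_u\big[A_j(tu^\rho)\big]\,{\rm d}u=A_j-a_j.$$

Next, let $B_j(t)=\mathbb E_0[z_{ji}L_je^{-tL_j}]$. Since $\partial_{x_i}L_j=-z_{ji}L_j$, we have $\partial_{x_i}\psi_j=tB_j$. Since $\partial_{w_{ji}}L_j=\sqrt{\mu_i}\,z_{ji}L_j$, Gaussian integration by parts gives

$$x_iA_j-B_j=\mathbb E_0\big[\sqrt{\mu_i}\,w_{ji}L_je^{-tL_j}\big]=\mu_i\,\mathbb E_0\big[z_{ji}L_j(1-tL_j)e^{-tL_j}\big]=\mu_i(B_j+tB_j').$$

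Thus $B_j+\rho tB_j'=x_iA_j/(1+\mu_i)$. The function $x_ia_j/(1+\mu_i)$ solves the same equation. The difference of the two is a multiple of $t^{-1/\rho}$ and is bounded as $t\to0$, so it vanishes. We obtain

$$B_j=\frac{x_i}{1+\mu_i}\,a_j,$$

which proves the second identity in (4).

Finally, insert $1/L=\int_0^\infty e^{-tL}{\rm d}t$ into Lemma 2.1. Fubini's theorem and independence give $P=\sum_{j\ne k}\langle G_{jk}A_jA_k\rangle$ and $M_i=\sum_{j\ne k}\langle G_{jk}B_jB_k\rangle$. This is (5). ∎

## C Proof of Proposition 2.3

By Lemma 2.2, all the integrals below converge absolutely and all boundary terms vanish. Let $G_{jkl}$ be the product of the $\psi_m$ with $m\notin\{j,k,l\}$.

Differentiating the second identity in (4) with respect to $t$ gives $x_i\partial_{x_i}A_j=-\xi^2(ta_j)'$. We integrate the first formula in (5) by parts in $x_i$:

$$\begin{aligned}P&=-\sum_{j\ne k}\big\langle x_i\partial_{x_i}(G_{jk}A_jA_k)\big\rangle\\&=2\sum_{j\ne k}\big\langle\xi^2G_{jk}(ta_j)'A_k\big\rangle-\sum_{j,k,l\ \text{distinct}}\big\langle\xi^2G_{jkl}\,ta_lA_jA_k\big\rangle.\end{aligned}$$

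For fixed $k\ne l$, we have $\sum_{j\ne k,l}G_{jkl}A_j=-G_{kl}'$. The last term, including its sign, is therefore

$$\sum_{k\ne l}\big\langle\xi^2G_{kl}'\,ta_lA_k\big\rangle=-\sum_{k\ne l}\big\langle\xi^2G_{kl}(ta_lA_k)'\big\rangle.$$

For $q=2$, both sides of this equation are zero. Renaming $l$ as $j$, we find

$$P=\sum_{j\ne k}\Big\langle\xi^2G_{jk}\big[(ta_j)'A_k-ta_jA_k'\big]\Big\rangle.$$

Substituting $A_k=a_k+\rho ta_k'$ turns the bracket into

$$a_ja_k+t(a_j'a_k-a_ja_k')-\rho t^2(a_ja_k''-a_j'a_k').$$

The first term contributes $(1+\mu_i)M_i$ by (5). The second is antisymmetric in $j,k$ and cancels in the sum. The third contributes $-\rho R_i$, with $R_i$ as in (7).

To obtain (8), note that $a_j(t)=\mathbb E_0[L_je^{-tV_jL_j}]$. For $j\ne k$, this gives

$$a_ja_k''+a_j''a_k-2a_j'a_k'=\mathbb E_0\big[L_jL_k(V_jL_j-V_kL_k)^2e^{-t(V_jL_j+V_kL_k)}\big].$$

Symmetrize (7) in $j,k$ and use $\frac12\int_0^\infty t^2e^{-tv}{\rm d}t=v^{-3}$. The result is (8). It is strictly positive because $V_jL_j\ne V_kL_k$ almost surely. ∎

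## D Proof of Proposition 2.4

Proposition 2.3, together with (5) and (7), gives

$$\begin{aligned}2P-(2+\mu_i)M_i&=\rho\big[(1+\mu_i)M_i-2R_i\big]\\&=\rho\,q(q-1)\Big\langle\xi^2G\big[a^2-2t^2(aa''-a'^2)\big]\Big\rangle.\end{aligned}$$

Direct expansion shows that

$$a^2-2t^2(aa''-a'^2)=(a+2ta')^2-2(t^2aa')'.$$

We integrate the last term by parts in $t$. By (6), $t^2aa'$ is $\mathcal O(t)$ at zero and $\mathcal O(t^{-1/2})$ at infinity, so there is no boundary term. This proves the stated formula.

Both $a$ and $G$ are positive and non-increasing in $t$, so $aa'G'\ge0$. Also, $a+2ta'\to\mathbb E_0L_1>0$ as $t\to0$. The integral is therefore strictly positive. ∎

## E Proof of Lemma 3.1

For the orthogonal mixture, let $m_r=\sum_j\pi_j^r$ and $\gamma(\lambda)=\mathbb Em_2$. Then $\gamma(0)=\kappa$ and $0<\gamma<1$.

The posterior covariance of $\hat e_K$ is $\hat\Sigma=\operatorname{diag}(\hat\pi)-\hat\pi\hat\pi^{\rm T}$. It satisfies $\operatorname{tr}\hat\Sigma=1-m_2$ and $\operatorname{tr}\hat\Sigma^2=m_2-2m_3+m_2^2$. By (3),

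$$\frac{{\rm d}\Phi_p}{{\rm d}\lambda}=\frac{1-\gamma}2,\qquad 0\le\frac{{\rm d}\gamma}{{\rm d}\lambda}=\gamma(1-\gamma)-\operatorname{Var}(m_2)-2\,\mathbb E[m_3-m_2^2].\tag{13}$$

Hence $\Phi_p$ is strictly increasing, concave, and at most $\lambda/2$. It tends to $H(p)$ because the signals become distinguishable as $\lambda\to\infty$.

Cauchy–Schwarz gives $m_3\ge m_2^2$. By (13), the derivative of $\ln\frac{\gamma}{1-\gamma}$ is then at most one, so

$$\gamma(\lambda)\le\gamma_*(\lambda):=\frac{\kappa e^\lambda}{1-\kappa+\kappa e^\lambda}.$$

Since ${\rm d}\ell/{\rm d}\lambda=\frac12(1-\gamma_*)$ and $\ell(0)=0$, the lower bound follows. ∎

## F Proof of Theorem 3.3

**Part 1.** We have $I_q\le\frac n2\ln(1+\mu)$, because the difference is $\mathbb ED(f\|\bar f)$. Fix $\lambda>n\ln(1+\mu)$. Lemma 3.1 with $\kappa=1/q$ gives $\Phi_q(\lambda)\to\lambda/2$ as $q\to\infty$. Thus $\Phi_q(\lambda)>I_q$ for large $q$, that is, $n\mathcal E_q<\lambda$. The opposite inequality comes from Theorem 2.5.

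**Part 2.** For any probability vector,

$$1-\max_j\pi_j\le H(\hat\pi)\le2\ln\sum_j\sqrt{\pi_j}\le\sum_{j\ne k}\sqrt{\pi_j\pi_k}.$$

For the random mixture, the upper estimate gives the Bhattacharyya bound

$$\ln q-I_q\le(q-1)\,\mathbb Ee^{-\mu|\mathbf w_1-\mathbf w_2|^2/8}=(q-1)(1+\mu/2)^{-n/2}.$$

For the orthogonal mixture, the lower estimate shows that $\ln q-\Phi_q(\lambda)$ is at least the optimal error probability. The optimal decoder picks the largest coordinate of $\hat Y$, so

$$\ln q-\Phi_q(\lambda)\ge\Pr(N_2>N_1+\sqrt\lambda)=e^{-(1+o(1))\lambda/4}\qquad(\lambda\to\infty).$$

Take $\lambda=n\mathcal E_q$, which tends to infinity by Theorem 2.5. The left sides of the last two displays then coincide, and we obtain $\liminf_n\mathcal E_q\ge2\ln(1+\mu/2)$. The opposite inequality is again Theorem 2.5.

**Part 3.** For components $g_j$ and any density $g$, the mutual information is at most $\sum_jp_jD(g_j\|g)$, with equality when $g$ is the mixture.

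For the orthogonal mixture, take $g=g_1$. This gives $\Phi_p(\lambda)\le\delta\lambda$, and hence $n\mathcal E_p\ge I_p/\delta$.

For the random mixture, $I_p/\delta\ge\mathbb ED(g_2\|f)$, and $f\to g_1$ as $\delta\to0$. Lower semicontinuity of relative entropy and Fatou's lemma give

$$\liminf_{\delta\to0}\frac{I_p}\delta\ge\mathbb ED(g_2\|g_1)=\frac\mu2\,\mathbb E|\mathbf w_1-\mathbf w_2|^2=n\mu.$$

Finally, $\mu>2\ln(1+\mu/2)$. ∎

## G Proof of Theorem 4.2

Let $R(\theta,\lambda)$ be the expression (8) for equal weights and $\mu_1=\dots=\mu_n=\theta$. For $\theta=0$ we set $V_j=1$. We first show that

$$R(\theta,\lambda)=\frac{2(q-1)}{q^3}\big[\lambda+(n+2)\theta\big]+\mathcal O\big((\theta+\lambda)^{3/2}\big).\tag{14}$$

Write $L_j=q^{-1}\varphi(\mathbf x)e^{d_j}$, where $\varphi$ is the standard normal density and

$$d_j=\sqrt\lambda\,y_j+\sqrt\theta\,\mathbf x\cdot\mathbf w_j-\tfrac12\big(\lambda+\theta|\mathbf w_j|^2\big).$$

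With $\mathbf x$ now an independent standard normal vector, (8) reads

$$R=\frac{q-1}{1+\theta}\,\mathbb E_0[x_1^2\,\Gamma],\qquad\Gamma=\frac{e^{d_1+d_2}\,(V_1e^{d_1}-V_2e^{d_2})^2}{\big(V_1e^{d_1}+V_2e^{d_2}+\sum_{l>2}e^{d_l}\big)^3}.$$

Put $\omega=\sum_j|d_j|+|\ln V_1|+|\ln V_2|$. Taylor's theorem gives

$$\big|\Gamma-q^{-3}(d_1-d_2+\ln V_1-\ln V_2)^2\big|\le c\,\omega^3e^{c\omega},$$

with $c$ depending only on $q$. For $\theta+\lambda\le1$, the variable $\omega$ is at most a constant times

$$\sqrt{\theta+\lambda}\,\Big(1+|\mathbf x|^2+\sum_j(|\mathbf w_j|^2+y_j^2)+|\ln U_1|+|\ln U_2|\Big).$$

The bracket has a finite exponential moment. For small $\theta+\lambda$, the Taylor error therefore contributes $\mathcal O((\theta+\lambda)^{3/2})$. To the same accuracy, only the square-root terms of $d_1-d_2$ matter. They give

$$\mathbb E_0\big[x_1^2\,(2\lambda+2\theta|\mathbf x|^2)\big]=2\lambda+2(n+2)\theta,$$

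which proves (14).

Now integrate (9) with $b=1$ and $\theta=\tau\mu$. By Proposition 2.3,

$$I_q-\Phi_q\big(n\ln(1+\mu)\big)=\frac n2\int_0^\mu\frac{\theta}{(1+\theta)^2}\,R\Big(\theta,\;n\ln\frac{1+\mu}{1+\theta}\Big)\,{\rm d}\theta.$$

Inserting (14), the right side becomes

$$\frac{n(q-1)}{q^3}\int_0^\mu\theta\,(n\mu+2\theta)\,{\rm d}\theta+\mathcal O(\mu^{7/2}),$$

which is (11).

It remains to compare $\Phi_q$ with $\ell$. For the orthogonal mixture,

$$2\,\mathbb E[m_3-m_2^2]=\mathbb E\sum_{j\ne k}\pi_j\pi_k(\pi_j-\pi_k)^2=R(0,\lambda).$$

We also have $m_2-1/q=\sum_j(\pi_j-1/q)^2$. Since $\hat\pi$ is a Lipschitz function of $\sqrt\lambda\,\hat Y$, this implies $\operatorname{Var}(m_2)=\mathcal O(\lambda^2)$. By (13) and (14), the difference $\zeta=\gamma_*-\gamma$ satisfies

$$\frac{{\rm d}\zeta}{{\rm d}\lambda}=(1-\gamma_*-\gamma)\,\zeta+\frac{2(q-1)}{q^3}\lambda+\mathcal O(\lambda^{3/2}),\qquad\zeta(0)=0.$$

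Thus $\zeta=(q-1)\lambda^2/q^3+\mathcal O(\lambda^{5/2})$, and

$$\Phi_q(\lambda)-\ell(\lambda)=\frac12\int_0^\lambda\zeta=\frac{q-1}{6q^3}\lambda^3+\mathcal O(\lambda^{7/2}).$$

Setting $\lambda=n\ln(1+\mu)$ and adding (11) proves (12). The series coefficients follow by substituting the same $\lambda$ into

$$\ell(\lambda)=\frac{q-1}{2q}\lambda-\frac{q-1}{4q^2}\lambda^2-\frac{(q-1)(q-2)}{12q^3}\lambda^3+\mathcal O(\lambda^4)$$

and adding the right side of (12). ∎
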